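# Optimal confidence intervals for rare events under cost constraint when the dynamics is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a smooth small-noise Markov chain in $\mathbb R^d$ with killing, and the exponentially rare event $A$ that it survives $n$ steps and ends in a smooth target. The transition law is accessible only through a simulator. We assume that the most likely path is unique and non-degenerate. For Euler schemes of uniformly elliptic diffusions with bounded smooth coefficients, this holds from almost every starting point. For budgets $C$ between a multiple of $n^2$ and $n^{2.1}$, we construct an unbiased splitting algorithm which is given no importance function. Its logarithmic error is asymptotically Gaussian with variance $n^2L^2/C$, where $L$ is an explicit integral along the most likely path. In the local minimax sense, no algorithm with the same expected cost gives asymptotically shorter confidence intervals. Under these assumptions, a prescribed precision thus costs an explicit multiple of $\log^2\mathbb P(A)$ in every fixed dimension, and learning the dynamics is free at first order.

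*Key words:* splitting method, rare event, cost function, importance function, confidence interval, local minimax bound

*MSC:* 65C05, 60F10, 62L12

## 1 Introduction

### 1.1 General settings

Splitting estimates a small probability $\mathbb P(A)$ by introducing levels $B_1\supset\dots\supset B_n\supset A$ and restarting several trials from the particles that reach each level. Its appeal is that it only requires a simulator. Lagnoux-Renaudie [13] asked what precision it guarantees for a given cost $C$. In the one-dimensional model, each trial costs $h$ and succeeds with a known probability $P_0$. For the critical branching algorithm and small $\alpha$, she proved
$$\mathbb P\Big(\Big|\frac{\widehat P}{\mathbb P(A)}-1\Big|\ge\alpha\Big)\le 2\exp\Big\{-\frac{C\alpha^2P_0}{8n^2h(1-P_0)}\Big\}.\tag{1}$$
She also pointed out two obstacles. The transition probabilities have to be learned. In a random dynamical system they moreover depend on the entrance state, so good thresholds are hard to find. Does a law like (1) survive these obstacles, and what is the best precision that any algorithm can reach?

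A learning phase for the one-dimensional model is studied in [14], and entrance states are introduced in [15]. Badly placed thresholds can destroy asymptotic efficiency [8, 4]. When a suitable subsolution of the associated Hamilton–Jacobi equation is supplied, splitting has subexponential cost [5]. For Jackson networks with $\beta$ bottlenecks this improves to $O(n^{2\beta+1})$ [3]. A cost of order $\log^2\mathbb P(A)$ is known in the idealized setting where one can sample exactly beyond any threshold [11].

Sharp constants are known within the class of weighted ensemble methods. For a fixed chain, many particles and bins built from known optimal coordinates, the best variance is the square of an averaged one-step standard deviation [22, 1]. Our constant has the same structure. Here, however, the event becomes rare, the importance function must be found within the budget, and the comparison is with all algorithms.

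Several of our tools are borrowed. For known models, the most likely path and its second variation give sharp asymptotics and very accurate importance samplers [9, 21, 16]. Gaussian twisting functions are learned by simulation in [10]. Weighting one path by estimated one-step normalizing constants comes from the Rosenbluth method and its nested versions [18, 17]. Lognormal limits of particle estimators appear in [2]. Our lower bound combines local asymptotic theory [20] with the idea of Stein and Wald [19] that sequential sampling does not shorten a Gaussian confidence interval.

### 1.2 The results

For $(t,x)\in[0,1]\times\mathbb R^d$, let $\mu_{t,x}$ be a probability on $\mathbb R^d\cup\{\dagger\}$, and put $t_k=k/n$. A *trial* from the state $x$ at level $k$ costs $h(t_k,x)$ and draws $V\sim\mu_{t_k,x}$. The particle dies if $V=\dagger$. Otherwise it enters level $k+1$ at $x+V/n$. This defines a chain $(X_k)$ started at $x_0$. Let $B_k$ be the event that it is alive at level $k$, and
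$$A=B_n\cap\{g(X_n)\ge0\}.$$
The algorithm knows $d,n,x_0,g,h$ and the budget $C$, but not $\mu$. With the convention $e^{\theta\cdot\dagger}=0$, set
$$H(t,x,\theta)=\log\int e^{\theta\cdot v}\mu_{t,x}(dv).\tag{2}$$

**Assumption (H).** The function $H$ is $C^4$. For some $c_0$, its derivatives of orders $0$ to $4$ are bounded by $c_0(1+|\theta|)^{c_0}$, and $H_{\theta\theta}\ge \exp\{-c_0(1+|\theta|)^{c_0}\}\,\mathrm{Id}$. The function $g$ is $C^4$, with bounded derivatives of orders $1$ to $4$. The cost $h$ is continuous, with values in $[h_0,1]$ for some $h_0>0$.

The action of an absolutely continuous path is
$$I(x)=\int_0^1\sup_\theta\,[\theta\cdot\dot x-H(t,x,\theta)]\,dt,$$
and $I=\infty$ for other paths. An *extremal* is a solution of
$$\dot x=H_\theta(t,x,\theta),\qquad \dot\theta=-H_x(t,x,\theta).\tag{3}$$
Its action is $\int_0^1(\theta\cdot H_\theta-H)\,dt$. We call $x_0$ *regular* if the following non-degeneracy conditions hold.

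- **(R1)** Among paths from $x_0$ with $g(x(1))\ge0$, the action has a unique minimizer $\varphi$, and $(\varphi,\theta^*)$ is an extremal for some $\theta^*$. We write $I^*=I(\varphi)$.
- **(R2)** We have $\theta^*(1)=\lambda\nabla g(\varphi(1))$, in one of two cases. In the *free case*, $\lambda=0<g(\varphi(1))$, and we set $\bar g=0$. In the *boundary case*, $g(\varphi(1))=0<\lambda$ and $\nabla g(\varphi(1))\neq0$, and we set $\bar g=g$.
- **(R3)** For some integer $\kappa\ge0$, the following equation, with coefficients evaluated along $(\varphi,\theta^*)$, has a solution on $[0,1]$:
$$-\dot S=H_{xx}+H_{x\theta}S+SH_{\theta x}+SH_{\theta\theta}S,\qquad S(1)=\lambda\nabla^2\bar g-\kappa\nabla\bar g\nabla\bar g^{T}.\tag{4}$$

**Proposition 1.** *Let $H=\log P+b\cdot\theta+\frac12\theta\cdot a\theta$. This is the Euler scheme of step $1/n$ for a diffusion with drift $b$ and covariance $a/n$, with survival probability $P$ at each step. Suppose that $b,a,\log P$ are $C^4$ functions of $(t,x)$, bounded together with their derivatives, and that $a$ is uniformly positive definite. Let $g$ be as in (H), with $\{g\ge0\}$ nonempty and $\nabla g\ne0$ on $\{g=0\}$. Then Lebesgue-almost every $x_0$ is regular.*

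Define $\chi\ge0$, $L$ and $\sigma$ by
$$\chi(t)^2=e^{H(t,\varphi,2\theta^*)-2H(t,\varphi,\theta^*)}-1,\qquad L=\int_0^1\chi(t)\sqrt{h(t,\varphi(t))}\,dt,\qquad \sigma^2=\frac{n^2L^2}{C}.\tag{5}$$
If $\chi\equiv0$, then $\theta^*\equiv0$ and there is no killing along $\varphi$. Hence $I^*>0$ implies $L>0$. We let $n\to\infty$ with $d$ fixed, and with budgets $C=C_n$ such that
$$\liminf C/n^2>0,\qquad C\le n^{2.1}.\tag{6}$$
We write $\mathcal N$ for the standard normal distribution function.

**Theorem 2.** *Assume (H) and (6), and let $x_0$ be regular with $I^*>0$. The algorithm of Sections 3–5 starts trials only from states it has already reached. It returns $\widehat P$ and $\hat\sigma$ with the following properties, where $\Delta=\log(\widehat P/\mathbb P(A))+\hat\sigma^2/2$.*

1. *For large $n$, its cost never exceeds $C$, and $\mathbb E\widehat P=\mathbb P(A)$.*
2. *$\hat\sigma/\sigma\to1$ in probability, and $\Delta/\sigma$ converges in law to a standard Gaussian variable.*
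3. *For all fixed $\alpha,q>0$,*
$$\mathbb P(|\Delta|\ge\alpha)\le2\exp\Big\{-(1-o(1))\frac{C\alpha^2}{2n^2L^2}\Big\}+O(n^{-q}).\tag{7}$$

Thus $\widehat P\exp(\hat\sigma^2/2\pm z\hat\sigma)$ is a confidence interval of asymptotic level $2\mathcal N(z)-1$.

A lower bound cannot concern a single model, since an algorithm could simply output the answer. Call *direction* a bounded continuous function $\psi(t,x,v)$ with $\int\psi(t,x,\cdot)\,d\mu_{t,x}=0$ for all $t,x$. Let $\mathbb P_u$ refer to the kernel $(1+u\psi/\sqrt C)\mu$, and put $p_u=\mathbb P_u(A)$.

**Theorem 3.** *Under the assumptions of Theorem 2, fix $z>0$.*

1. *For every direction and every $U$, uniformly in $|u|\le U$,*
$$\mathbb P_u\big(|\log(\widehat P/p_u)+\hat\sigma^2/2|\le z\sigma\big)\to2\mathcal N(z)-1.$$
2. *For every $\varepsilon>0$, there are a direction and a number $U$ with the following property. If a sequence of algorithms has expected cost at most $C$ under each $\mathbb P_u$, $|u|\le U$, then its outputs $\widetilde P$ satisfy*
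$$\limsup_n\ \inf_{|u|\le U}\mathbb P_u\big(|\log(\widetilde P/p_u)|\le z\sigma\big)\le2\mathcal N(z)-1+\varepsilon.$$
*These algorithms may be adaptive and biased, may know $\mu$ and $\psi$, and may start trials from arbitrary states.*

**Remark 4.** We shall see that $\log\mathbb P(A)\sim-nI^*$. In the sense of Theorem 3, the cost of locating $\mathbb P(A)$ within a factor $e^{\pm\alpha}$ at level $2\mathcal N(z)-1$ is therefore
$$C\sim\Big(\frac{zL}{\alpha I^*}\Big)^2\log^2\mathbb P(A).$$

Section 2 gathers the deterministic tools and proves Proposition 1. Sections 3, 4 and 5 present the three phases of the algorithm and prove Theorem 2. Theorem 3 is proved in Section 6. Section 7 gives two examples, and Section 8 discusses the scope of the results.

## 2 Settings of the multidimensional model

### 2.1 Conventions

The letter $c$ denotes positive constants that depend on the model but not on $n$, and $n$ is taken large. We put $\ell=\log\log n$. The letter $\Gamma$ denotes quantities of the form $\exp(\ell^{c})$, so that $\Gamma=n^{o(1)}$. Both $c$ and $\Gamma$ may change from line to line.

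An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. As in random matrix theory, $Y\prec y$ or $Y=O_\prec(y)$ means that $\{|Y|>n^\varepsilon y\}$ is negligible for every $\varepsilon>0$. All such bounds are uniform in their indices, so polynomially many of them hold simultaneously.

The tilted law $\mu^\theta_{t,x}(dv)=e^{\theta\cdot v-H}\mu_{t,x}(dv)$ has mean $H_\theta$ and covariance $H_{\theta\theta}$. For $|\theta|\le3\ell$, Assumption (H) bounds $e^{\pm H}$ by $\Gamma$. It also bounds by $\Gamma$ every fixed moment of $e^{\theta\cdot V}$ and of a surviving increment, under both $\mu$ and $\mu^\theta$. In that region (3) has Lipschitz constant at most $\ell^c$, so Gronwall's lemma loses only a factor $\Gamma$.

If martingale differences satisfy $\|M_k\|_q\le n^{o(1)}u_k$ for each $q$, Burkholder's inequality gives
$$\max_j\Big|\sum_{k\le j}M_k\Big|\prec\Big(\sum_ku_k^2\Big)^{1/2}.\tag{8}$$

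We use the following result [6, Section 6.2]. Consider a chain $Y_{k+1}=Y_k+V/n$ with fixed starting point. Suppose its increment laws depend weakly continuously on the state, and their Laplace transforms are bounded uniformly in the state for each $\theta$. Then its action has compact level sets, and the interpolated paths satisfy the large deviation upper bound in the uniform topology.

Apply this to $\mu^0$, adding $t_k$ and $n^{-1}\sum_{j<k}H(t_j,X_j,0)$ as coordinates. Varadhan's upper bound then accounts for the killing. It follows that $I$ has compact level sets. By (R1), for each $\delta>0$ there is $c_\delta>0$ such that
$$\mathbb P\big(A,\ \max_k|X_k-\varphi(t_k)|>\delta\big)\le e^{-n(I^*+c_\delta)}.\tag{9}$$

### 2.2 A local importance function

Let $S$ solve (4). Put $y=x-\varphi(t)$, $G(t)=H_{\theta x}+H_{\theta\theta}S$ and
$$\Phi(t,x)=-\int_t^1(\theta^*\cdot H_\theta-H)\,ds+\theta^*(t)\cdot y+\tfrac12y\cdot S(t)y,$$
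where $G$ and the integrand are evaluated along $(\varphi,\theta^*)$. Then $\Phi(0,x_0)=-I^*$. For $|y|\le1$,
$$\Phi_t+H(t,x,\nabla\Phi)=O(|y|^3),\qquad\Phi(1,x)=\lambda\bar g-\tfrac\kappa2\bar g^2+O(|y|^3).\tag{10}$$
Indeed, in the first expression the constant term vanishes by construction, the linear term by (3), and the quadratic term by (4). The second is Taylor's formula.

**Lemma 2.1.** *There is $\beta>0$ such that, for each $\varepsilon\in(0,1]$, the function $\Psi=\Phi+\varepsilon e^{-\beta t}|y|^2$ satisfies, on some tube $|y|\le\delta$ with $\delta\in(0,1]$,*
$$\Psi_t+H(t,x,\nabla\Psi)\le-\varepsilon e^{-\beta}|y|^2,\qquad\Psi(1,x)\ge2\lambda\min(g(x),0).\tag{11}$$

*Proof.* We have $H_\theta(t,x,\nabla\Phi)=\dot\varphi+O(|y|)$. So the first left-hand side is at most $\varepsilon e^{-\beta t}(c-\beta)|y|^2+c|y|^3$, with $c$ independent of $\varepsilon$ and $\beta$. Take $\beta=c+2$ and $\delta$ small. For small $\delta$ we also have $\Psi(1,x)\ge\lambda\bar g-\kappa\bar g^2/2$ and $\kappa|\bar g|\le\lambda$, which gives the second bound. □

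### 2.3 The shooting equation

For $\mathbf z=(a,\nu)\in\mathbb R^d\times\mathbb R$, let $(x,\theta)$ be the extremal started at $(x_0,a)$. When it exists on $[0,1]$, set
$$F(\mathbf z)=\big(\theta(1)-\nu\nabla g(x(1)),\ \min\{\nu,g(x(1))\}\big).\tag{12}$$
Then $F$ vanishes at $\mathbf z^*=(\theta^*(0),\lambda)$.

**Lemma 2.2.**

*(i) Near $\mathbf z^*$, we have $c^{-1}|\mathbf z-\mathbf z^*|\le|F(\mathbf z)|\le c|\mathbf z-\mathbf z^*|$.*

*(ii) Let $\eta$ be a fixed negative power of $n$. Suppose that $|F(\mathbf z)|\le\eta$, and that the extremal satisfies $|\theta|\le3\ell$ and $I(x)\le I^*+\eta$. Then $|\mathbf z-\mathbf z^*|\le\Gamma\sqrt\eta$.*

*Proof.* (i) By (R2), $F$ is $C^1$ near $\mathbf z^*$. Take a vector $(a',\nu')$ in the kernel of its differential. Let $(\xi,\pi)$ solve the linearization of (3) from $(0,a')$, and put $\zeta=\pi-S\xi$. Equation (4) gives
$$\dot\xi=G\xi+H_{\theta\theta}\zeta,\qquad\dot\zeta=-G^T\zeta,\qquad\frac d{dt}(\zeta\cdot\xi)=\zeta\cdot H_{\theta\theta}\zeta.$$
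The kernel condition says that $\nabla\bar g\cdot\xi(1)=0$ and $\zeta(1)=\nu'\nabla\bar g$, with $\nu'=0$ in the free case. Thus $\zeta\cdot\xi$ vanishes at both ends, and $\zeta\equiv0$. Hence $a'=0$ and $\nu'=0$, so the differential is invertible.

(ii) We have $g(x(1))\ge-\eta$. By (R1) and the compactness of level sets, $x$ lies in the tube of Lemma 2.1, taken with $\varepsilon=1$. The convexity bound in (H) and (11) give
$$\frac d{dt}\Psi(t,x(t))-(\theta\cdot H_\theta-H)\le-e^{-\beta}|y|^2-\Gamma^{-1}|\theta-\nabla\Psi|^2.$$
The left-hand side has integral $\Psi(1,x(1))+I^*-I(x)\ge-c\eta$. So $|y|+|\theta-\theta^*|\le\Gamma\sqrt\eta$ at some time, and then at all times by Gronwall's lemma. The bound on $\nu-\lambda$ follows from the first component of $F$ in the boundary case, and from the second in the free case. □

### 2.4 Proof of Proposition 1

The argument is classical in Hamilton–Jacobi theory; compare [7]. The Lagrangian is uniformly convex and quadratic in the velocity. Minimizers therefore exist by Tonelli's theorem, and they are extremals satisfying the multiplier rule. Their terminal data lie in one of
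$$N_1=\{(x,0):g(x)>0\},\quad N_2=\{(x,\lambda\nabla g(x)):g(x)=0,\ \lambda>0\},\quad N_3=\{(x,0):g(x)=0\}.$$
These manifolds have dimensions $d$, $d$ and $d-1$. Let $\Xi$ send terminal data to $x(0)$, on the open set where (3) can be solved backwards. By Sard's theorem, almost every $x_0$ lies outside $\Xi(N_3)$ and is a regular value of $\Xi$ on $N_1\cup N_2$.

The non-critical points are covered by countably many open sets on which $\Xi$ is a diffeomorphism. On each of them, the action is a function of $x(0)$ with gradient $-\theta(0)$. Distinct extremals from the same point have distinct $\theta(0)$. So their actions agree only on a countable union of hypersurfaces. This proves (R1) and (R2) almost everywhere.

The second variation at the minimizer is
$$\mathcal Q(\xi)=\int_0^1\big[(\dot\xi-H_{\theta x}\xi)\cdot H_{\theta\theta}^{-1}(\dot\xi-H_{\theta x}\xi)-\xi\cdot H_{xx}\xi\big]dt-\lambda\,\xi(1)\cdot\nabla^2\bar g\,\xi(1),\qquad \xi(0)=0.$$
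It is nonnegative on the subspace $\nabla\bar g\cdot\xi(1)=0$. A nonzero null vector there would be a Jacobi field giving a kernel vector of $d\Xi$, which is excluded. Since $\mathcal Q$ is a compact perturbation of a coercive form on $H^1$, it is coercive on this subspace. Hence $\mathcal Q+\kappa(\nabla\bar g\cdot\xi(1))^2$ is positive definite for a large integer $\kappa$.

Let $(\mathsf X,\Pi)$ be the matrix Jacobi field with terminal value $(\mathrm{Id},S(1))$. If $\mathsf X(t)$ were singular, a Jacobi field vanishing at $t$, extended by zero on $[0,t]$, would annihilate this positive definite form. Thus $S=\Pi\mathsf X^{-1}$ exists on $[0,1]$, and it solves (4). □

## 3 First phase: learning the most likely path

### 3.1 The algorithm

*Heuristic.* A conditioned path fluctuates on the scale $n^{-1/2}$, so $\varphi$ and $\theta^*$ are only needed to slightly better accuracy. We integrate (3) using a small formation of particles, held in place by selection, whose trials estimate the derivatives of $H$.

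Set
$$K=\lceil n^{0.9}\rceil,\qquad\omega=n^{1/(100(d+1))},\qquad r=n^{-0.3},\qquad r_k=\min(r,t_k/\omega).$$
A *shot* with $|a|\le2\ell$ starts from $(x_0,\theta_0)=(x_0,a)$. It uses $3^d$ particles $U^s_k$, indexed by $s\in\{-1,0,1\}^d$ and all started at $x_0$. At level $k<n$ it proceeds as follows.

1. Split each particle into $K$ trials $V^s_i$, and put $\widehat H^s(\theta)=\log\big(K^{-1}\sum_ie^{\theta\cdot V_i^s}\big)$.
2. Let $\widehat H,\widehat H_\theta,\widehat H_{\theta\theta}$ be the value and derivatives of $\widehat H^0$ at $\theta_k$.
3. Let $\widehat H_x,\widehat H_{xx},\widehat H_{x\theta}$ be the centered finite differences in $s$, with mesh $r_k$, of $\widehat H^s(\theta_k)$ and $\nabla\widehat H^s(\theta_k)$. As exceptions, set $\widehat H_x=0$ if $k<n^{0.4}$, and $\widehat H_{xx}=\widehat H_{x\theta}=0$ if $r_k<r$.
4. Put $x_{k+1}=x_k+\widehat H_\theta/n$ and $\theta_{k+1}=\theta_k-\widehat H_x/n$.
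5. Let $U^s_{k+1}$ be the surviving offspring of $U_k^s$ closest to $x_{k+1}+r_{k+1}s$.

The shot is aborted if a particle has no surviving offspring or if some $|\theta_k|$ exceeds $2\ell$. Otherwise it provides $\widehat I=n^{-1}\sum_k(\theta_k\cdot\widehat H_\theta-\widehat H)$. It also provides $\widehat F(a,\nu)$, obtained by inserting $(x_n,\theta_n)$ in (12).

**Search.** Put $\rho_j=\omega^{-j/4}$. Make a shot for each $\mathbf z\in\omega^{-1}\mathbb Z^{d+1}$ with $|\mathbf z|\le\ell$. Among the completed shots with $|\widehat F|\le\omega^{-2/3}$, let $\mathbf z_1$ minimize $\widehat I$.

While $\rho_j>n^{-0.59}$, make a shot for each point of a grid of mesh $\rho_j/\omega$ in the ball of center $\mathbf z_j$ and radius $2\rho_j$. Let $\mathbf z_{j+1}$ minimize $|\widehat F|$ among the completed shots.

Let $(a,\nu)$ be the last point and $(\hat x_k,\hat\theta_k)$ its shot. Set $\hat\lambda=\nu$ if $\nu>\max(g(\hat x_n),0)$, and $\hat\lambda=0$ otherwise.

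**Curvature.** For an integer $\kappa$, solve (4) by Euler's scheme backwards in time, using the coefficients estimated in that shot and
$$\widehat S_n=\big(\hat\lambda\nabla^2g-\kappa\mathbf 1_{\hat\lambda>0}\nabla g\nabla g^T\big)(\hat x_n).$$
Find the least integer $j\le\ell$ for which some $\kappa\in\{0,\dots,j\}$ gives $\max_k|\widehat S_k|\le j$, and keep such a solution. If any of the selections above is impossible, set all outputs to zero.

The number of rounds is bounded, and each contains at most $n^{0.01+o(1)}$ shots. So this phase always uses at most $n^{1.91+o(1)}$ trials.

### 3.2 Estimates for one shot

**Lemma 3.1.** *Outside a negligible event, as long as $|\theta_k|\le2\ell$, all particles have surviving offspring and $|U^s_k-x_k-r_ks|\le\Gamma/n$.*

*Proof.* We first show that, for a suitable $\Gamma$, all $t,x$, all $|\theta|\le2\ell$ and all unit vectors $e$,
$$\mu_{t,x}\{v\in\mathbb R^d:\ |v|\le\Gamma,\ e\cdot(v-H_\theta)\ge2/\Gamma\}\ge1/\Gamma.\tag{13}$$
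Under $\mu^\theta$, the variable $Y=e\cdot(V-H_\theta)$ is centered. By (H), its variance is at least $1/\Gamma$ and its fourth moment at most $\Gamma$. Hölder's inequality gives $2\mathbb EY^+\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$. The Paley–Zygmund and Markov inequalities then give (13) for $\mu^\theta$, with a larger $\Gamma$. The bound $\mu^\theta(E)^2\le\mu(E)e^{H(2\theta)-2H(\theta)}$ transfers it to $\mu$. Fix such a $\Gamma$, with also $|H_\theta|\le\Gamma-1$.

Fix $s$. Put $E_k=n(x_k+r_ks-U^s_k)$ and $\bar v=\widehat H_\theta+n(r_{k+1}-r_k)s$. Assume inductively that $|E_k|\le4\Gamma^3$ for all particles. Then
$$\bar v-H_\theta(t_k,U_k^s,\theta_k)\prec K^{-1/2}+r+\omega^{-1},$$
so this difference is at most $1/\Gamma$ outside a negligible event.

Apply (13) in the direction of $E_k$, or in any direction if $E_k=0$. Except with probability $e^{-K/\Gamma}$, some trial $v$ lies in the set (13). Consequently
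$$|E_{k+1}|^2\le|E_k+\bar v-v|^2\le|E_k|^2-2|E_k|/\Gamma+4\Gamma^2.$$
The norm does not increase if $|E_k|\ge2\Gamma^3$, and it is at most $4\Gamma^3$ otherwise. This closes the induction. □

**Lemma 3.2.** *Outside a negligible event, the following holds.*

*(i) If the extremal from $(x_0,a)$ exists on $[0,1]$ with $|\theta|\le\ell$, the shot is completed.*

*(ii) If the shot is completed, that extremal exists with $|\theta|\le3\ell$. The errors in $x_k$, $\theta_k$, $\widehat I$ and $\widehat F$ (for $|\nu|\le2\ell$) are $O_\prec(n^{-0.6})$. With $H$ evaluated at $(t_k,x_k,\theta_k)$,*
$$\max_j\Big|\frac1n\sum_{k<j}(\widehat H_{xx}-H_{xx})\Big|+\frac1n\sum_k\big(|\widehat H_{x\theta}-H_{x\theta}|+|\widehat H_{\theta\theta}-H_{\theta\theta}|\big)\prec n^{-0.15}.\tag{14}$$

*Proof.* Expand the logarithm around the true Laplace transform and use Lemma 3.1. For $i\le2$,
$$\partial_\theta^i\widehat H^s(\theta_k)=\partial^i_\theta H(t_k,x_k+r_ks,\theta_k)+M^{s,i}_k+O_\prec(K^{-1}).\tag{15}$$
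Here $M_k^{s,i}$ is the linear term. Given the past, it is an average of $K$ independent centered variables, with $L^q$ norm at most $\Gamma K^{-1/2}$.

Stop all sums when the shot is aborted. By (8), the partial sums of $(\widehat H_x-H_x)/n$ are
$$\prec n^{-0.6}+r^2+\frac1n\sum_{k\ge n^{0.4}}\frac1{Kr_k}+\frac1n\Big(\sum_{k\ge n^{0.4}}\frac1{Kr_k^2}\Big)^{1/2}\prec n^{-0.6}.$$
The four terms come from the omitted initial steps, the finite differences, the remainder in (15), and the martingale. The last bound uses $1/r_k\le1/r+n\omega/k$ and $\omega\le n^{0.005}$.

Likewise, the partial sums of the errors in $\widehat H/n$, $\widehat H_\theta/n$ and $\theta_k\cdot\widehat H_\theta/n$ are $O_\prec(n^{-0.9})$. By Gronwall's lemma, the shot and the extremal differ by $O_\prec(n^{-0.6})$ until the shot is aborted or the extremal leaves $|\theta|\le3\ell$. This proves everything except (14).

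By (15) and (8), the first term of (14) is $\prec\omega r+r^2+(Kr^2)^{-1}+r^{-2}(nK)^{-1/2}$. The second is $\prec\omega r+r^2+r^{-1}K^{-1/2}$. Both are $O_\prec(n^{-0.15})$. □

### 3.3 Estimates for the output

**Proposition 5.** *There is a constant $j_*$ such that, outside a negligible event, the chosen $\kappa$ is at most $j_*$, equation (4) has a solution $S$ for this $\kappa$, and*
$$\max_k\big(|\hat x_k-\varphi(t_k)|+|\hat\theta_k-\theta^*(t_k)|\big)+|\hat\lambda-\lambda|\le n^{-0.58},\qquad\max_k|\widehat S_k-S(t_k)|\le n^{-0.1}.\tag{16}$$
*In the free case, moreover, $\hat\lambda=0$.*

*Proof.* In the first round, the grid point nearest to $\mathbf z^*$ gives a completed shot with $|\widehat F|\le c/\omega$ and $\widehat I\le I^*+c/\omega$. So $\mathbf z_1$ exists. By Lemma 3.2, it satisfies the hypotheses of Lemma 2.2(ii) with $\eta=2\omega^{-2/3}$. Hence $|\mathbf z_1-\mathbf z^*|\le\rho_1$.

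Suppose $|\mathbf z_j-\mathbf z^*|\le\rho_j$ and another round is made. Lemmas 2.2(i) and 3.2 give $|\mathbf z_{j+1}-\mathbf z^*|\prec\rho_j/\omega+n^{-0.6}$. Since $\rho_{j+1}\ge n^{-0.592}$, we get $|\mathbf z_{j+1}-\mathbf z^*|\le\rho_{j+1}$. The last point is thus within $n^{-0.59}$ of $\mathbf z^*$. This gives the first bound in (16) and, by (R2), the assertion on $\hat\lambda$.

Choose an integer $j_*$ larger than the $\kappa$ of (R3) and than $1+\sup|S|$ for that $\kappa$. Fix any $\kappa\le j_*$. If either the exact or the discrete Riccati solution is bounded by $j_*$ on the whole interval, then (14) and Gronwall's lemma show that both exist there and differ by $O_\prec(n^{-0.15})$. So the selection stops at some $j\le j_*$, and the second bound follows. □

## 4 Second phase: selecting one trajectory

### 4.1 The algorithm

Let $\vartheta_k(x)$ be the projection of $\hat\theta_k+\widehat S_k(x-\hat x_k)$ on the ball of radius $\ell$. Put
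$$D=n^{0.01},\qquad w_k(x,v)=\min(e^{\vartheta_k(x)\cdot v},D),\qquad Z_k(x)=\int w_k(x,v)\,\mu_{t_k,x}(dv).$$
To move a particle from $x$ at level $k$, make at most $\lceil D^2\rceil$ trials, accepting each with probability $w_k(x,V)/D$. The first accepted trial gives a *tilted step*. If none is accepted, make one more trial and keep its outcome, even if it is $\dagger$. This is a *plain step*.

The weight of a path, which the algorithm does not know, is
$$W^\circ=\prod_{k\text{ tilted}}\frac{Z_k(X_k)}{w_k(X_k,V_{k+1})}.$$
Given that a step is tilted, its increment has law $w_k\mu/Z_k$. Given either type of step, the weighted law of a surviving increment is therefore $\mu$. So, whatever the output of the first phase, the simulated path satisfies
$$\mathbb E[W^\circ\mathbf 1_A]=\mathbb P(A).\tag{17}$$

Simulate $J=\lceil n^{0.8}\rceil$ independent paths in this way. Give each the score
$$f=\mathbf 1_A\exp\{-n\hat\lambda g(X_n)\}\in[0,1],$$
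and let $\bar f$ be the average score. If $\bar f=0$, return $\widehat P=\hat\sigma=0$. Otherwise select one path $X^*$ with probability proportional to its score. This phase uses $O(n^{1.82})$ trials.

### 4.2 Estimates of the weight

From now on, fix any parameters satisfying the conclusion of Proposition 5. The estimates are uniform in this choice. Let $\mathbb Q$ be the law of the chain with increment laws $\mu_{t_k,x}^{\vartheta_k(x)}$. On $B_n$ we have $d\mathbb P=W\,d\mathbb Q$, where
$$\log W=\sum_{k<n}\big[H(t_k,X_k,\vartheta_k)-\vartheta_k\cdot V_{k+1}\big],\qquad\vartheta_k=\vartheta_k(X_k).$$

Markov's inequality with high moments gives $\mu^{\vartheta}(e^{\vartheta\cdot V}>D)=O(n^{-q})$ for every $q$. Thus $Z_k=e^{H}(1-O(n^{-q}))$, and a plain step has probability at most $e^{-D/\Gamma}$. Outside a negligible event, the simulated paths can therefore be coupled to equal independent $\mathbb Q$-paths, with $W^\circ=W(1+O(n^{-q}))$.

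Write $y_k=X_k-\varphi(t_k)$ and $e_k=\vartheta_k-\nabla\Phi(t_k,X_k)$. By (16),
$$|e_k|\le cn^{-0.58}+n^{-0.1}|y_k|\qquad\text{if }|y_k|\le1.\tag{18}$$

**Lemma 4.1.** *Under $\mathbb Q$, we have $\max_k|y_k|\prec n^{-1/2}$. With $T=n\bar g(X_n)$ and a bounded non-random $b_n$,*
$$\log W=-nI^*+b_n-\hat\lambda T+\frac{\kappa T^2}{2n}+O_\prec(n^{-0.08}).\tag{19}$$

*Proof.* The conditional mean of $n(y_{k+1}-y_k)$ has norm at most $\ell^c(|y_k|+n^{-0.58})$. The first claim follows from (8) and Gronwall's lemma. In particular $e_k\prec n^{-0.58}$.

Let $q_k$ be the second differential of $\Phi$ at $(t_k,X_k)$ in the direction $(1,V_{k+1})$. Taylor's formula gives
$$n\Phi(1,X_n)+nI^*=\sum_k\Big[\Phi_t+\nabla\Phi\cdot V_{k+1}+\frac{q_k}{2n}\Big]+O_\prec(n^{-1}).$$
Add this to $\log W$, use (10), and expand $H(\nabla\Phi)$ around $\vartheta_k$. We obtain
$$\log W=-nI^*-n\Phi(1,X_n)-\sum_ke_k\cdot\big(V_{k+1}-H_\theta(t_k,X_k,\vartheta_k)\big)+\sum_k\frac{q_k}{2n}+O_\prec(n^{-0.16}).$$
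The remainder bounds $\sum_k(|e_k|^2+|y_k|^3)$.

The first sum is a martingale, and is $O_\prec(n^{-0.08})$ by (8). The conditional mean of $q_k$ is a locally Lipschitz function of $(X_k,\vartheta_k)$. By (8) again, the second sum is $b_n+O_\prec(n^{-1/2})$, where $b_n$ is obtained by evaluating these means at $(\varphi,\theta^*)$.

Finally, (10) gives $n\Phi(1,X_n)=\lambda T-\kappa T^2/(2n)+O_\prec(n^{-1/2})$, and $(\lambda-\hat\lambda)T\prec n^{-0.08}$. □

**Lemma 4.2.** *If a set of paths $E$ is $\mathbb Q$-negligible, then $\mathbb P(A\cap E)=e^{-nI^*}O(n^{-q})$ for every $q$.*

*Proof.* Take $\Psi$ and $\delta$ from Lemma 2.1, with $\varepsilon$ to be chosen. Let $A_\delta=A\cap\{\max_k|y_k|\le\delta\}$. By (9) and the Cauchy–Schwarz inequality, it suffices to prove
$$\mathbb E_{\mathbb Q}[W^2;A_\delta]=\mathbb E[W;A_\delta]\le ce^{-2nI^*}.$$
On $A_\delta$ we have $\Psi(1,X_n)\ge0$. Hence $We^{2nI^*}\mathbf 1_{A_\delta}$ is at most the product over $k<n$ of
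$$\exp\big\{H(\vartheta_k)-\vartheta_k\cdot V_{k+1}+2n[\Psi(t_{k+1},X_{k+1})-\Psi(t_k,X_k)]\big\}\,\mathbf 1_{B_{k+1},\,|y_{k+1}|\le\delta}.$$

When both endpoints lie in the tube, $|V_{k+1}|\le cn$. The first-order Taylor remainder in the exponent is then at most $R=c(1+|V_{k+1}|^2)/n\le c(1+|V_{k+1}|)$. Using $e^R\le1+Re^R$ and (H), the conditional mean of the factor is at most
$$(1+c/n)\exp\{2\Psi_t+H(\vartheta_k)+H(2\nabla\Psi-\vartheta_k)\}.$$
The two arguments of $H$ have midpoint $\nabla\Psi$. By (11) and (18), the exponent is at most
$$-2\varepsilon e^{-\beta}|y_k|^2+c|\vartheta_k-\nabla\Psi|^2\le\big(-2\varepsilon e^{-\beta}+c\varepsilon^2+cn^{-0.2}\big)|y_k|^2+cn^{-1.16},$$
with $c$ independent of $\varepsilon$. For small $\varepsilon$ this is at most $1/n$. The product therefore has bounded expectation. □

### 4.3 Estimate of the score

**Lemma 4.3.** *The mean score $m=\mathbb E_{\mathbb Q}f$ is at least $n^{-0.6}$.*

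*Proof.* In the free case $m\to1$ by Lemma 4.1. Consider the boundary case. Let $\dot\gamma=-G^T\gamma$ with $\gamma(1)=\nabla g(\varphi(1))$, and let $g_2(y)=g(\varphi(1)+y)-\gamma(1)\cdot y$. For a constant $c_*$ chosen below, put
$$Y_k=n[\gamma(t_k)\cdot y_k+g_2(y_k)]-c_*.$$
Then $Y_0=-c_*$ and $Y_n=T-c_*$.

While $|y_k|\le n^{-0.49}$, the conditional mean of $n(y_{k+1}-y_k)$ is $Gy_k+O(n^{-0.58})$, by (18). So $Y_{k+1}-Y_k$ has conditional mean $O(n^{-0.58})$ and bounded conditional fourth moment. Its conditional variance is $s^2(t_k)+O(n^{-0.49})$, where $s^2=\gamma\cdot H_{\theta\theta}\gamma$ is continuous and positive.

After the first exit from this tube, continue $Y$ with independent centered Gaussian increments of variances $s^2(t_k)$. This changes $Y_n$ only on a negligible event.

We use the Heyde–Brown inequality [12]. For martingale differences $M_i$ of total variance one, the Kolmogorov distance from $\sum M_i$ to the standard Gaussian law is at most
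$$c\Big(\sum_i\mathbb EM_i^4+\mathbb E\Big|\sum_i\mathbb E[M_i^2\mid\mathcal F_{i-1}]-1\Big|^2\Big)^{1/5}.$$
Fix $\eta\in(0,1/2]$, and for $j\le n$ put $j'=\lfloor\eta j\rfloor$. Given the past at time $n-j$, the law of $(Y_{n-j'}-Y_{n-j})/\sqrt j$ is within $c(j^{-1/5}+n^{-0.08})$ of a centered Gaussian law with variance in $[1/c,c]$.

Hence there are $c_1\in(0,1)$, independent of $\eta$, and $j_0=j_0(\eta)$ with the following property. If $j\ge j_0$ and $|Y_{n-j}|\le\sqrt j$, then $|Y_{n-j'}|\le\sqrt{j'}$ with conditional probability at least $c_1\sqrt\eta$.

Iterate from $j=n$ until $j<j_0$. All these events occur with probability at least
$$(c_1\sqrt\eta)^{1+\log n/\log(1/\eta)}\ge cn^{-0.55},$$
provided $\eta$ is small enough. Fewer than $j_0$ steps then remain. By Chebyshev's inequality, $|Y_n|\le c_*$ with conditional probability at least $1/2$, for a constant $c_*$ depending only on $j_0$ and the model. Thus $\mathbb Q(0\le T\le2c_*)\ge cn^{-0.55}$, and $f$ is bounded below on this event. □

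**Proposition 6.** *For every $\varepsilon>0$,*
$$\mathbb P(A)=e^{-nI^*+b_n}\,m\,(1+O(n^{-0.08+\varepsilon})).\tag{20}$$
*The selected path satisfies $\max_k|X_k^*-\varphi(t_k)|\prec n^{-1/2}$ and*
$$\bar f\,\frac{W^\circ(X^*)}{f(X^*)}=\mathbb P(A)\,(1+O_\prec(n^{-0.08})).\tag{21}$$

*Proof.* On $A$ we have $f=e^{-\hat\lambda T}$, and outside a negligible event $0\le T\le n^{0.6}$. In this range
$$0\le e^{-\hat\lambda T}(e^{\kappa T^2/(2n)}-1)\le c/n.$$
This is trivial in the free case, where $T=0$. Insert (19) in $\mathbb P(A)=\mathbb E_{\mathbb Q}[W;A]$, and discard the exceptional paths by Lemma 4.2. Since $m\ge n^{-0.6}$, we obtain (20).

Bernstein's inequality gives $\bar f/m-1\prec(Jm)^{-1/2}\le n^{-0.1}$. Lemma 4.1 holds simultaneously for the $J$ paths, hence for $X^*$. In the boundary case, the conditional probability of selecting a path with $T>n^\varepsilon$ is at most $e^{-\hat\lambda n^\varepsilon}/\bar f$. So $T(X^*)\prec1$, and (19) gives
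$$W^\circ(X^*)/f(X^*)=e^{-nI^*+b_n}(1+O_\prec(n^{-0.08})).$$
Together with (20), this proves (21). □

## 5 Third phase: splitting along the selected trajectory

### 5.1 The estimator

By (21), it remains to estimate the $n$ numbers $Z_k=Z_k(X^*_k)$. Almost the whole budget is spent on them.

Make $K$ pilot trials from each $X_k^*$, $k<n$. Let $\hat\chi_k$ be $n^{-0.1}$ plus the empirical coefficient of variation of $w_k(X_k^*,V)$, the latter being zero if no trial survives. With $h_k=h(t_k,X_k^*)$, put
$$\widehat L=\frac1n\sum_k\hat\chi_k\sqrt{h_k},\qquad R_k=\Big\lceil\frac{(C-n^{1.95})\,\hat\chi_k}{n\widehat L\sqrt{h_k}}\Big\rceil.$$
Split $X_k^*$ into $R_k$ fresh trials, and let $\widehat Z_k$ be the average of $w_k(X_k^*,V)$ over them. Return
$$\widehat P=\frac{\bar f}{f(X^*)}\prod_{k\text{ tilted}}\frac{\widehat Z_k}{w_k(X_k^*,V_{k+1}^*)},\qquad\hat\sigma^2=\frac{n^2\widehat L^2}{C}.\tag{22}$$

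*Proof of Theorem 2(1).* The final splitting costs $\sum R_kh_k\le C-n^{1.95}+n$. All earlier trials together cost at most $n^{1.91+o(1)}$.

Averaging (22) over the fresh trials gives $\bar fW^\circ(X^*)/f(X^*)$. Averaging next over the selection gives the mean of $W^\circ\mathbf 1_A$ over the $J$ paths. By (17), its expectation is $\mathbb P(A)$. □

### 5.2 The variance and its optimization

Condition on everything before the final splitting, outside a negligible event. All steps of $X^*$ are then tilted. Let $\chi_k$ be the true coefficient of variation of $w_k(X_k^*,V)$. The errors $\epsilon_k=\widehat Z_k/Z_k-1$ are independent and centered, with variances $\chi_k^2/R_k$. At fixed cost, the sum of these variances is least when $R_k$ is proportional to $\chi_k/\sqrt{h_k}$, which explains our choice.

Proposition 6 and (16) give $\max_k|\chi_k-\chi(t_k)|\to0$. The pilot estimates $\chi_k^2$ within $O_\prec(K^{-1/2})$, so
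$$\hat\chi_k=\chi_k+n^{-0.1}+O(n^{-0.2}).$$
It follows that $\widehat L\to L$, that $R_k\ge cn^{0.9}$, and that $\chi_k^2/\hat\chi_k=\chi_k+O(n^{-0.1})$. Therefore $\hat\sigma/\sigma\to1$ and
$$\sum_k\operatorname{var}(\epsilon_k)=(1+o(1))\frac{n\widehat L}{C}\sum_k\frac{\chi_k^2\sqrt{h_k}}{\hat\chi_k}=(1+o(1))\sigma^2.\tag{23}$$

### 5.3 Confidence interval

*Proof of Theorem 2(2) and (3).* We have $\epsilon_k\prec n^{-0.45}$. Thus $\sum|\epsilon_k|^3\prec n^{-0.35}$, and $\sum(\epsilon_k^2-\operatorname{var}\epsilon_k)\prec n^{-0.4}$ by (8). Expanding $\log(1+\epsilon_k)$ and using (21) and (23), we get
$$\Delta=\sum_k\epsilon_k+o(\sigma^2)+O_\prec(n^{-0.08}).\tag{24}$$
By (6), $\sigma$ is bounded and $\sigma\ge Ln^{-0.05}$. Both remainders are therefore $o(\sigma)$ outside a negligible event.

The sum in (24) is a sum of independent centered variables, one for each trial. Each is bounded by $cD/R_k\le cn^{-0.89}=o(\sigma^2)$, and their total variance is given by (23). Lindeberg's theorem gives (2), and Bernstein's inequality gives (7). □

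## 6 Optimality of the confidence interval

### 6.1 Sensitivity of $\mathbb P(A)$

For a direction $\psi$, put
$$\bar\psi(t)=\int\psi(t,\varphi(t),v)\,\mu^{\theta^*(t)}_{t,\varphi(t)}(dv),\qquad L_\psi=\int_0^1\bar\psi(t)\,dt.$$

**Lemma 6.1.** *Uniformly for bounded $u$, we have $\log(p_u/p_0)=\frac n{\sqrt C}(uL_\psi+o(1))$.*

*Proof.* Let $Y=n^{-1}\sum_k\psi(t_k,X_k,V_{k+1})$. Then
$$p_u/p_0=\mathbb E\big[\exp\{unY/\sqrt C+O(n/C)\}\mid A\big].$$
Define $\mathbb Q$ using the exact $\varphi,\theta^*,S,\lambda$. The tilted laws depend weakly continuously on $(t,x,\theta)$, since their Laplace transforms are continuous. By Lemma 4.1 and (8), the event $|Y-L_\psi|>\eta$ is $\mathbb Q$-negligible for each $\eta>0$.

By Lemmas 4.2 and 4.3 and by (20), this event is also negligible under $\mathbb P(\cdot\mid A)$. Since $Y$ is bounded, $\mathbb E[|Y-L_\psi|\mid A]\to0$. The claim follows because $n/\sqrt C$ is bounded. □

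**Lemma 6.2.** *For each $\eta>0$ there is a direction with $\int\psi^2d\mu_{t,x}\le h(t,x)$ for all $t,x$, and $L_\psi\ge(1-\eta)L$.*

*Proof.* Let $a_N(t,v)=\min(e^{\theta^*(t)\cdot v},N)$ and
$$\psi(t,x,v)=\sqrt{h(t,x)}\ \frac{a_N(t,v)-\mu_{t,x}(a_N)}{\sqrt{\operatorname{var}_{\mu_{t,x}}(a_N)+1/N}}.$$
This is a direction satisfying the variance bound. As $N\to\infty$, $\bar\psi(t)$ tends to $\chi(t)\sqrt{h(t,\varphi(t))}$. By the Cauchy–Schwarz inequality it is dominated by this limit. Hence $L_\psi\to L$. □

### 6.2 Proof of Theorem 3

**Part (1).** At most $n^{1.95}$ trials precede the final splitting. By the chain rule, the relative entropy between their laws under $\mathbb P_u$ and $\mathbb P_0$ is $O(n^{1.95}/C)$, which tends to zero. By Pinsker's inequality, (21) and the estimates on $\hat\chi_k$ and $R_k$ remain true under $\mathbb P_u$ with probability tending to one.

Keep the unperturbed $Z_k$ in the definition of $\epsilon_k$. Under $\mathbb P_u$, the variable $\epsilon_k$ has conditional mean $u(\bar\psi(t_k)+o(1))/\sqrt C$ and conditional variance $(1+o(1))\chi_k^2/R_k$. The squared means sum to $O(n/C)$. So the argument for (24) still gives
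$$\log(\widehat P/p_0)+\hat\sigma^2/2=\sum_k\epsilon_k+o(\sigma)$$
in probability. By Lemma 6.1, the conditional mean of this sum is $\log(p_u/p_0)+o(\sigma)$. Lindeberg's theorem concludes the proof, uniformly for bounded $u$.

**Part (2).** Fix a small $\eta>0$ and take $\psi$ from Lemma 6.2. Put
$$\tilde u=\frac{\sqrt C}{nL_\psi}\log\frac{\widetilde P}{p_0},\qquad z'=\frac z{1-2\eta}.$$
By Lemma 6.1, for large $n$ the event $|\log(\widetilde P/p_u)|\le z\sigma$ implies $|\tilde u-u|\le z'$.

Stop the algorithm, with an arbitrary output, as soon as its cost exceeds $C/\eta$. By Markov's inequality, this changes each success probability by at most $\eta$. It does not increase the expected cost. The number of trials is now $O(C)$.

Let $\zeta_i$ be the value of $\psi/\sqrt C$ at the $i$-th trial, and put $\Sigma_1=\sum\zeta_i$ and $\Sigma_2=\sum\zeta_i^2$. Uniformly in the outcomes and in $|u|\le U$, the likelihood ratio of the whole run is
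$$\Lambda(u)=\prod_i(1+u\zeta_i)=(1+o(1))\exp(u\Sigma_1-u^2\Sigma_2/2).$$
The variance bound on $\psi$ gives
$$\mathbb E_u\Sigma_2\le(1+o(1))\,\mathbb E_u[\text{cost}]/C\le1+o(1).\tag{25}$$

Let $\mathcal G(s)=2\mathcal N(z'\sqrt s)-1$, which is increasing and concave on $[0,\infty)$. For $b>z'$, consider
$$\mathcal G_b(s)=\frac{\int_0^{z'}e^{-sv^2/2}dv}{\int_0^be^{-sv^2/2}dv}.$$
These functions are increasing, bounded by one, and converge pointwise to $\mathcal G$ as $b\to\infty$. Since $\mathcal G$ is continuous and tends to one, the convergence is uniform. Fix $b$ with $\mathcal G_b\le\mathcal G+\eta$.

Symmetrizing $\exp(u\Sigma_1-u^2\Sigma_2/2)$ around $\tilde u$ gives a multiple of $\cosh((\Sigma_1-\tilde u\Sigma_2)v)\,e^{-\Sigma_2v^2/2}$, where $v=u-\tilde u$. The hyperbolic cosine is nondecreasing in $|v|$. So whenever $|\tilde u|\le U-b$,
$$\int_{\tilde u-z'}^{\tilde u+z'}\Lambda(u)\,du\le(1+o(1))\,\mathcal G_b(\Sigma_2)\int_{-U}^U\Lambda(u)\,du.$$

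Put $U'=U-b-z'$. If $|u|\le U'$ and $|\tilde u-u|\le z'$, then $|\tilde u|\le U-b$. Take expectations under $\mathbb P_0$, then use Jensen's inequality and (25):
$$\int_{-U'}^{U'}\mathbb P_u(|\tilde u-u|\le z')\,du\le(1+o(1))\int_{-U}^U\big(\mathbb E_u\mathcal G(\Sigma_2)+\eta\big)du\le2U\big(\mathcal G(1)+\eta+o(1)\big).$$
The upper limit in the theorem is thus at most
$$\eta+\frac U{U'}\big(2\mathcal N(z')-1+\eta\big).$$
Choose $\eta$ small and then $U$ large. Neither choice depends on the algorithm. □

## 7 Illustration

**The one-dimensional model.** Take $g\equiv1$, a constant cost $h$, and $H=\log P_0+\theta^2/2$ with $P_0<1$. The position plays no role, and we recover the model of [13]. Here $\theta^*=0$ and $S=0$, so
$$\sigma^2=\frac{n^2h(1-P_0)}{CP_0}.$$
This is the quantity appearing in (1). The direction of Lemma 6.2 only changes $P_0$, so the lower bound holds within that model.

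**A Gaussian walk.** Take $H=|\theta|^2/2$, $h=1$, $x_0=0$ and $g(x)=x^{(1)}-a$ with $a>0$. The minimizer is a straight line, and (4) holds with $\kappa=0$ and $S=0$. We find $I^*=a^2/2$ and $L^2=e^{a^2}-1$. A 95% interval of logarithmic half-width $\alpha$ therefore costs asymptotically about $3.84\,n^2(e^{a^2}-1)/\alpha^2$ trials, in every fixed dimension.

## 8 Conclusion

From a regular starting point, the cost law of the one-dimensional splitting model extends to smooth multidimensional dynamics, and its optimal constant is given by (5). Finding the importance function and selecting a trajectory take $o(n^2)$ trials. The leading cost comes from estimating $n$ one-step averages along that trajectory. All the splitting numbers are large, so the rounding problem studied in [13] has no effect at first order.

The results are asymptotic in $n$ for fixed $d$. The exponents in the algorithm were chosen to keep the proofs short, and no claim is made about its performance at moderate $n$. We control deviation probabilities, not the variance of $\widehat P$. Degenerate or multiple minimizers, reflecting boundaries and unbounded time horizons are not covered, and are natural next cases.
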